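\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Derivation of the Moment Generating Function of Age of Information in Multi-Source M/G/1/1 Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider independent Poisson sources that share one server with no waiting room and with i.i.d., arbitrarily distributed service times. Moltafet, Leinonen, and Codreanu found the moment generating functions (MGFs) of the age of information (AoI) and peak AoI when a packet can be preempted only by its own source. Their proof sums over the paths of a semi-Markov chain. We give a short, self-contained proof that sums over admitted packets instead. One counting identity gives the system time, the interdeparture time, and one scalar equation for each source. The formulas are proved at every nonzero real argument at which the MGFs are finite. The same identity yields, in a few lines each, the known MGFs under source-agnostic preemption and, if the mean service time is finite, under the non-preemptive policy.
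\end{abstract}

\section{Introduction}

A remote monitor can act only on the updates that have reached it, so it matters how old those updates are. The age of information (AoI) of a source is the current time minus the generation time of its latest delivered packet. Its average was computed for basic queues in \cite{KYG}. The work \cite{CCE} studied the peak AoI, which is the age just before a delivery, and showed the benefit of discarding packets. For exponential service times, multi-source systems were analyzed in \cite{YK}, and preemption restricted to packets of the same source was analyzed in \cite{FKB}.

For general service times, the authors of \cite{IMTT} expressed the distribution of the AoI through those of the system time and peak AoI. The average AoI and peak AoI of the multi-source M/G/1/1 queue were obtained in \cite{NT} under source-agnostic preemption and in \cite{Deng} without preemption. The work \cite{DA} gave a numerical method for the distributions when the service times are of phase type.

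Moltafet, Leinonen, and Codreanu \cite{MLC} derived the moment generating functions (MGFs) of the AoI and peak AoI under source-aware preemption. The difficult part of their theorem is the MGF of the time between two deliveries of a given source. With $C$ sources, they describe this time by a semi-Markov chain with $C+2$ states, compute three families of transition probabilities and conditional sojourn densities, and evaluate a sum over paths as the transfer function of a graph. The extension to probabilistic preemption in \cite{MSRCY} takes the same route. The recent work \cite{MAUCY} obtains the averages for a wider class of policies. It splits the interdeparture time into a waiting time, a geometric number of preempted services, and a final service, and it again treats the waiting time with a semi-Markov chain.

In this paper, we prove the theorem of \cite{MLC} without following the order of events between deliveries. Give time $t$ the weight $e^{st}$. During one interdeparture time $Y$ of source $c$, let $I$ and $B_j$ be the expected weighted times for which the server is idle and serving source $j$. Source $j$ gets packets admitted at its Poisson rate $\lambda_j$ during exactly these two kinds of time. Each admitted packet contributes some service time, and exactly one packet of source $c$ is delivered. This leads to
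\[
B_j=a'_j(I+B_j),\qquad
\E[e^{sY}]=\lambda_c\,\E[e^{(s-\lambda_c)S}]\,(I+B_c),
\]
where $S$ is the service time and $a'_j$ is an expectation involving a single packet. Since also $\E[e^{sY}]=1+s(I+\sum_jB_j)$, these relations determine the MGF.

The tools are classical. Our counting identity is a case of the compensation formula for Poisson processes \cite{Bremaud}, which underlies the fact that Poisson arrivals see time averages \cite{Wolff}. The equation for $B_j$ is a weighted form of Little's law. The closest AoI arguments in spirit are the Palm calculations of \cite{KKZ}, for one source with preemption or blocking, and of \cite{JM}, for several sources with source-agnostic preemption. The formulas we prove are those of \cite{MLC}; our contribution is the derivation.

\subsection{Contributions}
\begin{itemize}
\item We prove the main theorem of \cite{MLC} for any number of sources and any service time distribution. The proof needs no semi-Markov chain, conditional densities, sums over paths, or geometric sums, and it uses no result from the AoI literature.
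\item The proof applies directly at every nonzero real argument, positive or negative, at which the MGFs are finite.
\item The same argument gives the other two theorems of \cite{MLC}, whose proofs there take the interdeparture MGFs from \cite{NT} and \cite{Deng}. The non-preemptive case requires a finite mean service time.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} sets up the model and states the theorems, Section~\ref{sec:proof} proves them, and Section~\ref{sec:concl} concludes. For a numerical comparison of the policies, see \cite{MLC}.

\section{System Model and Main Results}\label{sec:model}

Each source $j\in\mathcal C=\{1,\dots,C\}$ emits packets as a Poisson process of rate $\lambda_j>0$. These processes are independent, and $\lambda=\sum_j\lambda_j$. There is one server and no waiting room, and the system is empty at time $0$. The service times are independent of the arrivals and are i.i.d.\ copies of a random variable $S$ with values in $[0,\infty)$, which need not have a density. We write $M_Z(s)=\E[e^{sZ}]$ for the MGF of a random variable $Z$, and $L_\gamma=\E[e^{-\gamma S}]>0$ for $\gamma\ge0$.

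\subsection{Packet Management Policies}
A packet that finds the server idle is \emph{admitted}, that is, it starts service. A packet that finds the server busy is either discarded or admitted in place of the packet in service, which is then lost. We call the server \emph{open to $j$} when it would admit a packet of source $j$. Let $\gamma_j$ be the total rate of the sources that may preempt source $j$.

\textbf{Source-Aware Preemptive Policy:} Only a packet of the same source may preempt. The server is open to $j$ when it is idle or serving $j$, and $\gamma_j=\lambda_j$.

\textbf{Source-Agnostic Preemptive Policy:} Any packet may preempt. The server is always open to $j$, and $\gamma_j=\lambda$.

\textbf{Non-Preemptive Policy:} No packet may preempt. The server is open to $j$ only when it is idle, and $\gamma_j=0$.

\subsection{AoI Definition}
Fix a source $c$. Let its $i$th delivered packet be generated at $t_{c,i}$ and delivered at $t'_{c,i}$, and put $t'_{c,0}=0$. The system times, interdeparture times, and peak AoIs are
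\[
T_{c,i}=t'_{c,i}-t_{c,i},\qquad
Y_{c,i}=t'_{c,i+1}-t'_{c,i},\qquad
A_{c,i+1}=T_{c,i}+Y_{c,i}.
\]
As the proofs will show, these are finite and their distributions do not depend on $i$. We write $T_c$, $Y_c$, and $A_c$ for generic copies. The AoI is $\delta_c(t)=t-t_{c,i}$ for $t'_{c,i}\le t<t'_{c,i+1}$, and its MGF is the almost sure limit
\begin{equation}\label{eq:def}
M_{\delta_c}(s)=\lim_{\tau\to\infty}\frac1\tau\int_{t'_{c,1}}^{\tau}e^{s\delta_c(t)}\,dt .
\end{equation}
The initial state does not affect this limit, because every delivery empties the system. For the stationary ergodic system assumed in \cite{MLC}, the limit equals $\E[e^{s\delta_c(t)}]$.

\subsection{Summary of the Main Results}
In the three theorems, $s$ is any nonzero real number with $M_{Y_c}(s)<\infty$. This includes every $s<0$. At all other nonzero $s$, the MGFs of the AoI and peak AoI are infinite, by Lemma~\ref{lem:renewal} below.

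\begin{theorem}[{\cite[Theorem 1]{MLC}}]\label{thm:aware}
Under the source-aware preemptive policy, $M'_{Y_c}(0)=\E[Y_c]$ is finite, and
\begin{equation}\label{eq:aware}
M_{\delta_c}(s)=\frac{M_S(s-\lambda_c)\,(M_{Y_c}(s)-1)}{s\,L_{\lambda_c}\,\E[Y_c]},\qquad
M_{A_c}(s)=\frac{M_S(s-\lambda_c)\,M_{Y_c}(s)}{L_{\lambda_c}},
\end{equation}
where
\begin{equation}\label{eq:MY}
M_{Y_c}(s)=\frac{a_cM_S(s-\lambda_c)}{(1-a'_c)\Bigl(1-\sum_{j\ne c}\dfrac{a_jM_S(s-\lambda_j)}{1-a'_j}\Bigr)},
\end{equation}
\[
a_j=\frac{\lambda_j}{\lambda-s},\qquad
a'_j=\frac{\lambda_j(1-M_S(s-\lambda_j))}{\lambda_j-s}.
\]
At $s=\lambda_j$, the value of $a'_j$ is its limit $\lambda_j\E[S]$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 2]{MLC}}]\label{thm:agnostic}
Under the source-agnostic preemptive policy,
\[
M_{\delta_c}(s)=\frac{\lambda_cM_S(s-\lambda)}{\lambda_cM_S(s-\lambda)-s},\qquad
M_{A_c}(s)=\frac{\lambda_cM_S(s-\lambda)^2}{L_\lambda\,(\lambda_cM_S(s-\lambda)-s)}.
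\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 3]{MLC}}]\label{thm:non}
Under the non-preemptive policy, if $\E[S]<\infty$, then
\begin{align*}
M_{\delta_c}(s)&=\frac{\lambda_cM_S(s)\,(s+\lambda(M_S(s)-1))}{s\,(1+\lambda\E[S])\,(\lambda-s-(\lambda-\lambda_c)M_S(s))},\\
M_{A_c}(s)&=\frac{\lambda_cM_S(s)^2}{\lambda-s-(\lambda-\lambda_c)M_S(s)}.
\end{align*}
\end{theorem}

\section{Derivation of the MGFs of the AoI and Peak AoI}\label{sec:proof}

We begin with the steps common to the three policies. Let $Y=t'_{c,1}$ be the first delivery time of source $c$, and let $T=T_{c,1}$. We do not assume that $Y$ is finite; for $s<0$ we read $e^{sY}$ as $0$ when $Y=\infty$. Define
\[
V(s)=\E\int_0^Ye^{st}\,dt .
\]
Let $I(s)$, $B_j(s)$, and $O_j(s)$ be the same expectation with the integral restricted to the times at which the server is idle, serving source $j$, and open to $j$, respectively. Omitting the argument $s$, we have
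\begin{equation}\label{eq:total}
V=I+\sum_jB_j,\qquad M_Y=1+sV .
\end{equation}
For $s<0$, $V$ is finite, and $V(s)\uparrow V(0)=\E[Y]$ as $s\uparrow0$. For $s>0$, $V$ is finite exactly when $M_Y$ is. The server is idle until the first arrival, so $I\ge\int_0^\infty e^{(s-\lambda)t}dt$. Hence
\begin{equation}\label{eq:pos}
V<\infty\quad\text{implies}\quad s<\lambda\ \text{ and }\ 0<I\le O_j<\infty .
\end{equation}

The first lemma reduces the problem to $T$ and $Y$. It appears as \cite[Lemma 1]{MLC}, where it is deduced from \cite{IMTT}. The usual renewal-reward argument is enough.

\begin{lemma}\label{lem:renewal}
If $\E[Y]<\infty$, then $T_c$ and $Y_c$ are distributed as $T$ and $Y$. Moreover, for all real $s$, with the value $+\infty$ allowed,
\[
M_{\delta_c}(s)=\frac{M_T(s)V(s)}{\E[Y]},\qquad M_{A_c}(s)=M_T(s)M_Y(s).
\]
\end{lemma}

\begin{proof}
A delivery empties the system, and later input is independent of the past. So the pairs $(Y_{c,i},T_{c,i+1})$, $i\ge0$, are i.i.d.\ copies of $(Y,T)$. In particular, $T_{c,i}$ and $Y_{c,i}$ are independent, which gives $M_{A_c}$.

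The integral of $e^{s\delta_c(t)}$ between deliveries $i$ and $i+1$ is $R_i=e^{sT_{c,i}}\int_0^{Y_{c,i}}e^{st}dt\ge0$, with mean $M_T(s)V(s)$. The $R_i$ with even $i$ are i.i.d., as are those with odd $i$. By the strong law of large numbers, $(R_1+\dots+R_n)/n\to M_T(s)V(s)$ and $t'_{c,n}/n\to\E[Y]$. For $t'_{c,n}\le\tau<t'_{c,n+1}$, the integral in \eqref{eq:def} lies between $R_1+\dots+R_{n-1}$ and $R_1+\dots+R_n$. This gives $M_{\delta_c}$.
\end{proof}

The second lemma is the counting identity. Fix a source $j$, and let $t_1<t_2<\cdots$ be the arrival times of all its packets, with $t_0=0$. Let $S_k$ be the service time of packet $k$. Let $X_k$ be the time from $t_k$ to the next arrival from a source that may preempt $j$. If packet $k$ is admitted, it holds the server for time $\min(S_k,X_k)$, and it is delivered exactly when $S_k<X_k$ (ties have probability zero). Finally, let $X$ be independent of $S$ and exponential with rate $\gamma_j$. If $\gamma_j=0$, then $X_k=X=\infty$.

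\begin{lemma}\label{lem:count}
For every real $s$ and every measurable $f\ge0$,
\[
\E\sum_{k\text{ admitted in }(0,Y]}e^{st_k}f(S_k,X_k)=\lambda_j\,O_j(s)\,\E[f(S,X)].
\]
\end{lemma}

\begin{proof}
Put $w(t)=e^{st}$ if $t\le Y$ and the server is open to $j$ just before $t$, and $w(t)=0$ otherwise. The sum equals $\sum_{k\ge1}w(t_k)f(S_k,X_k)$, and $w(t)$ depends only on the packets that arrive strictly before $t$. By memorylessness, $(S_k,X_k)$ is distributed as $(S,X)$ and is independent of $w(t_k)$. It therefore suffices to prove
\begin{equation}\label{eq:comp}
\E[w(t_k)]=\lambda_j\,\E\int_{t_{k-1}}^{t_k}w(t)\,dt
\end{equation}
and sum over $k$.

Let $h(x)$ be the value that $w(t_{k-1}+x)$ would take if source $j$ sent nothing after $t_{k-1}$. Then $h$ is independent of the exponential gap $\xi=t_k-t_{k-1}$, and $w(t_{k-1}+x)=h(x)$ for $0<x\le\xi$. The two sides of \eqref{eq:comp} are thus $\E[h(\xi)]$ and $\lambda_j\E\int_0^\xi h(x)\,dx$. Both equal $\int_0^\infty\lambda_je^{-\lambda_jx}\,\E[h(x)]\,dx$.
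\end{proof}

Three choices of $f$ give everything we need.

\begin{proposition}\label{prop:three}
If $V(s)<\infty$, then
\begin{align}
M_Y(s)&=\lambda_cM_S(s-\gamma_c)\,O_c(s),\label{eq:deliver}\\
B_j(s)&=\lambda_j\,\frac{1-M_S(s-\gamma_j)}{\gamma_j-s}\,O_j(s),\qquad j\in\mathcal C,\label{eq:busy}
\end{align}
where the fraction is finite and is read as $\E[S]$ at $s=\gamma_j$. If $Y<\infty$ almost surely, then for all real $u$,
\begin{equation}\label{eq:T}
M_T(u)=M_S(u-\gamma_c)/L_{\gamma_c}.
\end{equation}
\end{proposition}

\begin{proof}
Take $j=c$ and $f(S,X)=e^{uS}\mathbf 1\{S<X\}$, which has mean $M_S(u-\gamma_c)$. If $Y=\infty$, the sum in Lemma~\ref{lem:count} is zero. Otherwise its only nonzero term comes from the packet that arrives at $Y-T$ and is delivered at $Y$. Thus, for all real $s$ and $u$,
\[
\E\bigl[e^{s(Y-T)+uT};\,Y<\infty\bigr]=\lambda_cM_S(u-\gamma_c)\,O_c(s).
\]
Setting $u=s$ gives \eqref{eq:deliver}. Setting $s=0$ and dividing by the case $s=u=0$ gives \eqref{eq:T}.

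Next take any $j$ and $f(S,X)=\int_0^{\min(S,X)}e^{sx}dx$. The sum is then the weighted time spent serving source $j$ before $Y$, so its expectation is $B_j(s)$. The mean of $f$ is $\E\int_0^Se^{(s-\gamma_j)x}dx$, which is the fraction in \eqref{eq:busy}. It is finite because $B_j\le V<\infty$ and $O_j>0$.
\end{proof}

\subsection{MGFs Under the Source-Aware Preemptive Policy}

\begin{proof}[Proof of Theorem~\ref{thm:aware}]
Let $V(s)<\infty$. Here $\gamma_j=\lambda_j$ and $O_j=I+B_j$. Equation \eqref{eq:busy} says that $B_j=a'_jO_j$, so
\begin{equation}\label{eq:O}
(1-a'_j)\,O_j=I ,
\end{equation}
and $1-a'_j>0$ by \eqref{eq:pos}. Put $g_j=\lambda_jM_S(s-\lambda_j)$. The definition of $a'_j$ reads $g_j=\lambda_j(1-a'_j)+sa'_j$, and hence $g_jO_j=\lambda_jI+sB_j$. Summing over $j$ and using \eqref{eq:total},
\[
\sum_jg_jO_j=(\lambda-s)I+M_Y-1 .
\]
By \eqref{eq:deliver}, the term $j=c$ on the left is $M_Y$. Cancelling it leaves $(\lambda-s)I-\sum_{j\ne c}g_jO_j=1$. Therefore
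\[
M_Y=\frac{g_cO_c}{(\lambda-s)I-\sum_{j\ne c}g_jO_j}.
\]
Substitute $O_j=I/(1-a'_j)$ and divide the numerator and denominator by $(\lambda-s)I>0$. The result is \eqref{eq:MY}.

It remains to see that $\E[Y]$ is finite. By \eqref{eq:total}, \eqref{eq:deliver}, and \eqref{eq:O},
\[
V=I\Bigl(1+\sum_j\frac{a'_j}{1-a'_j}\Bigr),\qquad I=\frac{(1-a'_c)M_Y}{g_c}.
\]
As $s\uparrow0$, we have $1-a'_j\to L_{\lambda_j}$ and $g_c\to\lambda_cL_{\lambda_c}$, so
\[
\E[Y]=\frac{\Pr(Y<\infty)}{\lambda_c}\Bigl(1+\sum_j\frac{1-L_{\lambda_j}}{L_{\lambda_j}}\Bigr)<\infty .
\]
In particular, $\Pr(Y<\infty)=1$. Lemma~\ref{lem:renewal}, with \eqref{eq:T} and $V=(M_Y-1)/s$, now gives \eqref{eq:aware}.
\end{proof}

\begin{remark}
By \eqref{eq:total}, $\E[Y]$ is the left derivative of $M_Y$ at $0$. The derivative is in fact two-sided, because $M_Y$ is finite near $0$ for every service time distribution. Indeed, the right side of \eqref{eq:MY} is analytic at $0$, where $1-a'_j=L_{\lambda_j}$ and the second factor of the denominator is $\lambda_c/\lambda$. But the MGF of a nonnegative random variable cannot be continued analytically through a finite right endpoint of its interval of convergence \cite[Ch.~II, Theorem~5b]{Widder}. That endpoint is therefore not $0$. This fact is not used to derive \eqref{eq:aware} or \eqref{eq:MY}.
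\end{remark}

\subsection{MGFs Under the Source-Agnostic Preemptive and Non-Preemptive Policies}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Let $V(s)<\infty$. Here $\gamma_c=\lambda$ and $O_c=V$, so \eqref{eq:total} and \eqref{eq:deliver} give $1+sV=M_Y=\lambda_cM_S(s-\lambda)V$. Thus
\[
V=\frac1{\lambda_cM_S(s-\lambda)-s}.
\]
Letting $s\uparrow0$ gives $\E[Y]=1/(\lambda_cL_\lambda)<\infty$. Apply Lemma~\ref{lem:renewal}, with $M_T(s)=M_S(s-\lambda)/L_\lambda$ from \eqref{eq:T}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:non}]
Let $s\neq0$ and $V(s)<\infty$. Here $\gamma_j=0$ and $O_j=I$ for all $j$, so Proposition~\ref{prop:three} gives
\[
M_Y=\lambda_cM_S(s)\,I,\qquad V=\Bigl(1+\lambda\,\frac{M_S(s)-1}{s}\Bigr)I .
\]
Inserting these in $M_Y=1+sV$ yields $1/I=\lambda-s-(\lambda-\lambda_c)M_S(s)$. Letting $s\uparrow0$ gives $\E[Y]=(1+\lambda\E[S])/\lambda_c<\infty$. Apply Lemma~\ref{lem:renewal}, with $M_T=M_S$ from \eqref{eq:T}.
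\end{proof}

\section{Conclusions}\label{sec:concl}

We rederived the MGFs of the AoI and peak AoI found in \cite{MLC} from one identity for sums over admitted packets and the law of large numbers. Each of the three policies enters only through the times at which it admits a source and the rate at which that source is preempted. Under source-aware preemption, the weighted busy time of each source is a multiple of the weighted idle time, with a factor that does not involve the other sources. This is why the order in which the sources use the server never has to be examined.

\begin{thebibliography}{99}

\bibitem{KYG} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp.~2731--2735.

\bibitem{CCE} M.~Costa, M.~Codreanu, and A.~Ephremides, ``On the age of information in status update systems with packet management,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, pp.~1897--1910, 2016.

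\bibitem{YK} R.~D. Yates and S.~K. Kaul, ``The age of information: Real-time status updating by multiple sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, pp.~1807--1827, 2019.

\bibitem{FKB} S.~Farazi, A.~G. Klein, and D.~R. Brown, ``Average age of information in multi-source self-preemptive status update systems with packet delivery errors,'' in \emph{Proc. Asilomar Conf. Signals, Syst., Comput.}, 2019, pp.~396--400.

\bibitem{IMTT} Y.~Inoue, H.~Masuyama, T.~Takine, and T.~Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~12, pp.~8305--8324, 2019.

\bibitem{NT} E.~Najm and E.~Telatar, ``Status updates in a multi-stream M/G/1/1 preemptive queue,'' in \emph{Proc. IEEE INFOCOM Workshops}, 2018, pp.~124--129.

\bibitem{Deng} D.~Deng, Z.~Chen, Y.~Jia, L.~Liang, S.~Fang, and M.~Wang, ``Age of information in a multiple stream M/G/1/1 non-preemptive queue,'' in \emph{Proc. IEEE ICC}, 2021.

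\bibitem{DA} O.~Dogan and N.~Akar, ``The multi-source preemptive M/PH/1/1 queue with packet errors: Exact distribution of the age of information and its peak,'' arXiv:2007.11656, 2020.

\bibitem{MLC} M.~Moltafet, M.~Leinonen, and M.~Codreanu, ``Moment generating function of age of information in multi-source M/G/1/1 queueing systems,'' arXiv:2201.10991, 2022; \emph{IEEE Trans. Commun.}, vol.~70, no.~10, pp.~6503--6516, 2022. Statement numbers refer to the arXiv version.

\bibitem{MSRCY} M.~Moltafet, H.~R. Sadjadpour, Z.~Rezki, M.~Codreanu, and R.~D. Yates, ``Multi-source M/G/1/1 queues with probabilistic preemption,'' arXiv:2512.03241, 2025.

\bibitem{MAUCY} M.~Moltafet, N.~Akar, S.~Ulukus, M.~Codreanu, and R.~D. Yates, ``Elapsed-service-time-aware preemption for age of information minimization,'' arXiv:2611.07151, 2026.

\bibitem{Bremaud} P.~Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

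\bibitem{Wolff} R.~W. Wolff, ``Poisson arrivals see time averages,'' \emph{Oper. Res.}, vol.~30, no.~2, pp.~223--231, 1982.

\bibitem{KKZ} G.~Kesidis, T.~Konstantopoulos, and M.~A. Zazanis, ``The distribution of age-of-information performance measures for message processing systems,'' arXiv:1904.05924, 2019.

\bibitem{JM} Y.~Jiang and N.~Miyoshi, ``Joint performance analysis of ages of information in a multi-source pushout server,'' arXiv:2006.03404, 2020.

\bibitem{Widder} D.~V. Widder, \emph{The Laplace Transform}. Princeton Univ. Press, 1941.

\end{thebibliography}
\end{document}
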